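# An Approximate Equivalence Theorem for Security Games with Non-additive Utilities and Multiple Attacker Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shroff related exact equilibrium computation in security games to exact optimization over the defender's set system $\mathcal D$, and asked for an approximate version of this equivalence. We prove one.

Suppose an algorithm finds only the defender's strategy, with additive error at most a constant times $\eta^3/\sqrt{\log|\mathcal D|}$. Then a randomized reduction solves the degree-$c$ defender oracle problem with error $\eta$. The equilibrium algorithm must handle non-additive games with $2c+2$ attacker resources and dummy targets. If it handles attack costs instead, the same tolerance gives $\eta$-best responses in the original game. Neither tolerance depends on $c$.

For additive games with $n$ targets, constant $c$ and nonnegative oracle weights, neither extension is needed. There we show that $n^{-1/2}$ is the error threshold for black-box reductions, up to a logarithmic factor. We also give a class of set systems whose additive games are solvable with error $n^{-1/3+\gamma}$ in polynomial time, although the oracle problem is hard with error $1/3$ unless NP = RP. Finally, with one attacker resource and relative error $\varepsilon\le1/2$, the best black-box approximation ratio for the oracle is $1+\varepsilon n$, up to a logarithmic factor.

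## 1 Introduction

In a security game, a defender randomizes over the sets of targets that she can protect, and an attacker chooses targets to hit. Scheduling constraints usually leave the defender with exponentially many pure strategies. Algorithms therefore rely on a *defender oracle*, which optimizes a given objective over these strategies.

Xu [2] showed that this reliance is unavoidable when the attacker has one resource: computing an equilibrium is as hard as implementing the oracle. The main theorem of Wang and Shroff [1, Theorem 6] states the corresponding equivalence for non-additive utilities and a constant number of attacker resources. Both results concern exact solutions.

### 1.1 Motivation

With non-additive utilities the oracle problem is usually NP-hard, so one would like to compare approximate solutions. This is the second open problem of [1]. It is known that an approximate oracle yields an approximate equilibrium. The converse is harder, because a nearly optimal defender strategy can ignore the sets that the oracle has to find.

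**Example 1.** There are $n\ge101k$ targets. The attacker hits one, and the defender earns 1 if it is protected. She can protect any $k$ targets, or one special set $H$ of $100k$ targets. The value of the game is $k/(n-99k)$, and she can guarantee $k/n$ without using $H$. Ignoring $H$ thus causes a relative error of only $99k/n$ in the game. It loses a factor of 100 in the oracle problem with unit weights.

### 1.2 Related Works

Exact equivalences appear in [1, 2] and in the work of Wang, Liu and Shroff [3], whose model includes non-additive attack costs. For the passage from approximate oracles to approximate equilibria, see Freund and Schapire [4] for additive error, and Hellerstein, Lidbetter and Pirutinsky [5] for relative error. We know of no earlier work that determines how much error the converse tolerates.

A second line of work optimizes convex functions from values with adversarial errors. The method of Belloni, Liang, Narayanan and Rakhlin [7] reaches accuracy $\eta$ in dimension $N$ if the errors have order $\eta/N$. With one coordinate for each attack, this gives a tolerance of order $\eta/n^c$. For fixed $\eta$, our tolerance has order at least $n^{-1/2}$ for every $c$.

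Risteski and Li [8] and Singer and Vondrák [9] prove lower bounds for noisy function values. These do not apply directly here, since an equilibrium algorithm also reveals feasible pure strategies.

We borrow several techniques:

- Gradient estimation by random smoothing follows [10], and its use against adversarial errors follows [8]. Lemma 3 is an instance of this method, and we claim no novelty for it.
- Sparsifying a mixed strategy by sampling follows [11].
- Hiding a random set from an oracle algorithm is a standard device; see [12].
- Dobzinski and Vondrák [13] used list decoding to turn oracle lower bounds into computational hardness. Theorem 9 follows their plan.

### 1.3 Our Results

We address three questions.

- Does an approximate defender strategy suffice to approximate the oracle?
- How large may its error be?
- Can equilibria be easy to approximate when the oracle is hard to approximate?

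Table 1 gives the answers for additive error, where $\ell$ is an upper bound on $\ln|\mathcal D|$. One can always take $\ell=n$.

**Table 1: Equilibrium error that suffices for oracle error $\eta$, up to constant factors**

| Games that the algorithm must handle | Problem solved | Sufficient error | Black-box barrier at $\eta=1/3$ |
|---|---|---|---|
| One fixed game, with attack costs | Best response in that game | $\eta^3/\sqrt\ell$ | $\sqrt{\log n/n}$, for $c=1$ |
| Non-additive, dummy targets, $2c+2$ resources | Degree $c$, any signs | $\eta^3/\sqrt\ell$ | Open |
| The same, $O(c\eta^{-2}\log(2\ell/\eta))$ resources | Degree $c$, any signs | $\eta$ | None |
| Additive, constant $c$ | Linear, nonnegative | $\eta^2/\sqrt n$ | $\sqrt{\log n/n}$ |

Our contributions are as follows.

1. We prove the approximate equivalence (Theorems 5 and 6) and extend it to strong Stackelberg equilibria of non-zero-sum games (Theorem 11).
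2. For additive games, we show that the tolerance is nearly optimal among black-box reductions (Theorem 8). At error $n^{-1/3+\gamma}$ the equivalence is false unless NP = RP (Theorem 9).
3. For relative error and one attacker resource, we determine the best black-box approximation ratio up to a logarithmic factor (Theorem 10).

Section 2 gives the model. Section 3 expresses best responses through game values. Sections 4 and 5 contain the equivalence and its limits. Section 6 treats non-zero-sum games and consequences, and Section 7 concludes. The proofs are in the Appendix.

## 2 Model and Preliminary

### 2.1 Problem Description

**Players and strategies.** The targets are $[n]$, with $n\ge2$. The defender chooses $D$ from a nonempty set system $\mathcal D\subseteq2^{[n]}$. The attacker chooses $A\subseteq[n]$ with $|A|\le c$, where $1\le c\le n$. We fix a known number $\ell\ge\max\{1,\ln|\mathcal D|\}$.

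Write $x_V(D)=\mathbf 1\{V\subseteq D\}$ and $x_i=x_{\{i\}}$. For a vector $y$, write $y(U)=\sum_{i\in U}y_i$. Functions of $D$ extend to mixed strategies $q$ by taking expectations.

**Payoff structure.** Games are zero-sum until Section 6. As in [1], the defender receives
$$u(A,D)=B(A\cap D)+L(A\setminus D).$$
We normalize $u$ to lie in an interval of length 1, over all attacks $A$ and all $D\subseteq[n]$. Adding a constant to $B$ and subtracting it from $L$ changes no payoff, so the convention $B>L$ of [1] can always be met in a non-additive game.

An *additive* game has the form
$$u(A,D)=-\sum_{i\in A}\bigl(b_i-d_ix_i(D)\bigr),\qquad d_i>0.$$

**Costs and padding.** An *attack cost* is a function $C$ from attacks to $[0,3]$. It changes the payoff to $u(A,D)+C(A)$. Games have no costs unless we say so.

A *padding* of $\mathcal D$ adds dummy targets, each of which is either always protected or never protected. It gives the defender no new choices.

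**Definition 1** *(Solver)*. A mixed strategy $q$ is *$\varepsilon$-minimax* if its worst-case payoff is at least the value of the game minus $\varepsilon$. An *$\varepsilon$-solver* returns such a strategy as a list of members of $\mathcal D$ with probabilities. As in [1], it need not return an attacker strategy.

**Definition 2** *(Defender oracle problem)*. Given rational weights $(w_V)_{|V|\le c}$, let $F_w(D)=\sum_Vw_Vx_V(D)$. The *$\eta$-DOP of degree $c$* asks for $D\in\mathcal D$ with
$$F_w(D)\ge\max_{D'\in\mathcal D}F_w(D')-\eta\|w\|_1.$$
For $\eta=0$ this is the problem in [1, Theorem 9]. An *$\eta$-best response* to a distribution $p$ on attacks maximizes $\mathbb E_{A\sim p}u(A,D)$ within $\eta$.

**Reductions.** A *black-box reduction* knows $n$ and $\ell$, and learns about $\mathcal D$ only by calling the solver. It passes games by tables or short formulas. Polynomial time means polynomial in $n$, $\ell$, the inverse accuracy, the input length and the length of the solver's answers. In our lower bounds the reduction may also test membership in $\mathcal D$.

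### 2.2 Preliminaries

We use four known results.

**Theorem 1** *(Multiplicative weights [4])*. Consider a matrix game with $N\ge2$ rows and bounded entries, in which the column player maximizes. Suppose that a column within $\eta$ of the best can be found for every row distribution. Then $O(\delta^{-2}\log N)$ such calls yield an $(\eta+\delta)$-minimax column strategy.

**Theorem 2** *(Ellipsoid method [6, Chapters 4 and 6])*.

(i) Let a convex body be given by a membership oracle and known inner and outer balls. A linear function can be maximized over it to precision $\delta$ in time polynomial in the input length and $\log(1/\delta)$.

(ii) For a 0/1 polytope, polynomial-time linear optimization gives polynomial-time separation and decomposition into vertices. It also lets one solve linear programs over the polytope with additional explicit variables and constraints.

**Theorem 3** *(List decoding [14])*. Fix $\gamma>0$. For every $m$ and $0<\xi<1/2$, there is a binary code encoding $m$ bits into $O(m^3/\xi^{3+\gamma})$ bits. It can be constructed, and list decoded from a $1/2-\xi$ fraction of errors, in time polynomial in $m/\xi$.

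**Theorem 4** *(Unique solutions [15])*. If a randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one, then NP = RP.

The next lemma relates the two problems of Definition 2.

**Lemma 1** *(Oracle and best response)*. A solution of the $\eta$-DOP of degree $c$ gives a $3^c\eta$-best response in any game with $c$ resources. Conversely, $\eta$-best responses in such games solve the $2^{c+1}\eta$-DOP of degree $c$.

## 3 A Concave Representation of the Best Response

Our reductions add an offset to each of the attacker's options and observe how the value changes. The following definition covers all the games in which we do this.

**Definition 3** *(Offset game)*. Let $f=(f_1,\dots,f_K):\mathcal D\to[0,1]^K$. Let $\Pi$ be an explicit polytope of probability vectors in $\mathbb R^K$, and let $p\in\Pi$. For $o\in\mathbb R^K$ define
$$\varphi(q,o)=\min_{\pi\in\Pi}\pi\cdot(f(q)+o),\qquad v(o)=\max_q\varphi(q,o),\qquad G(o)=v(o)-p\cdot o.$$
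Let $\mathrm{OPT}=\max_{D\in\mathcal D}p\cdot f(D)$.

**Lemma 2** *(Best response from game values)*. The function $v$ is concave, nondecreasing and 1-Lipschitz in the maximum norm. For all $q$ and $o$,
$$p\cdot f(q)\ge\varphi(q,o)-p\cdot o.\tag{1}$$
Moreover, $G\le\mathrm{OPT}$, with equality at some $o^*\in[0,1]^K$.

By (1), the solver's answer at a near-maximizer of $G$ contains a good pure strategy. It remains to maximize $G$ from inexact values.

**Lemma 3** *(Ascent with an inexact solver)*. Let $0<\eta<1$ and $\varepsilon\le\eta^2/(6400\sqrt K)$. Suppose that for every rational $o\in[0,2]^K$ we can obtain $q$ with $\varphi(q,o)\ge v(o)-\varepsilon$. Then a polynomial-time algorithm finds $D\in\mathcal D$ with $p\cdot f(D)\ge\mathrm{OPT}-\eta$, with probability at least $9/10$.

## 4 Approximating the Zero-sum Game is a Combinatorial Problem

One direction follows at once from Theorem 1 and Lemma 1, since costs do not change the defender's best responses.

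**Theorem 5** *(From oracle to equilibrium)*. Let $c$ be constant. An algorithm for the $\eta$-DOP of degree $c$ gives a $(3^c\eta+\delta)$-solver for games with $c$ resources, with or without costs. The overhead is polynomial in the input length and $1/\delta$.

Our main result is the converse.

**Theorem 6** *(From equilibrium to oracle)*. There is an absolute constant $\kappa>0$ with the following property. For every $\mathcal D$, $c$ and $0<\eta<1$, each statement below holds by a polynomial-time black-box reduction that succeeds with probability at least $2/3$.

**(a)** Fix any game $u$ with $c$ resources. An $\varepsilon$-solver for the games $u+C$, with $\varepsilon\le\kappa\eta^3/\sqrt\ell$, gives an $\eta$-best response to any given distribution on attacks.

**(b)** An $\varepsilon$-solver for games with $2c+2$ resources on paddings of $\mathcal D$, with $\varepsilon\le\kappa\eta^3/\sqrt\ell$, solves the $\eta$-DOP of degree $c$ for weights of any signs. If the solver handles $O(c\eta^{-2}\log(2\ell/\eta))$ resources, then $\varepsilon\le\eta/6$ and a single call suffice.

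**(c)** An $\varepsilon$-solver for additive games with $c$ resources on $\mathcal D$ itself, with $\varepsilon\le\kappa\eta^2/(c^2\sqrt n)$, solves the $\eta$-DOP of degree 1 for nonnegative weights.

A degree-$c$ objective can have $\Theta(n^c)$ terms. However, a sample of $O(\ell/\eta^2)$ terms approximates it on every member of $\mathcal D$. We use costs or dummy targets to confine the attacker to this sample. Lemma 3 then runs in a dimension that does not depend on $c$.

The same constructions give exact statements.

**Theorem 7** *(Exact case)*. For constant $c$ and $\varepsilon=0$, parts (a), (c) and the first statement of (b) hold with $\eta=0$, by deterministic polynomial-time reductions.

**Remark 1.** We do not use the converse in [1]. Its proof passes from solving one linear program to separating over the feasible region, whereas the ellipsoid equivalence requires all linear objectives.

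Some condition like those of Theorem 6 is needed. Let $\mathcal D$ consist of the vertex covers of a graph. Protecting all targets is optimal in every additive game, but the DOP with weights $-1$ is minimum vertex cover.

## 5 The Limits of the Equivalence

### 5.1 The Threshold for Additive Error

Let $\tau$ be an integer with $c\le\tau\le n/100$, and put $k=\lfloor n/8\rfloor$. For $H\subseteq[n]$ define
$$\mathcal D_H=2^H\ \cup\ \{U:\ |U|\le k,\ |U\setminus H|\le(k+\tau)/2\}.$$
This system is closed under taking subsets. Call $U$ *balanced* if $\bigl||U\cap H|-|U\setminus H|\bigr|\le\tau$.

The last constraint in $\mathcal D_H$ does not affect balanced sets of size at most $k$. Its role is to stop the defender from playing $H$ part of the time and concentrating on its complement the rest of the time.

**Lemma 4** *(Solving without the hidden set)*. A balanced set belongs to $\mathcal D_H$ if and only if its size is at most $k$.

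Moreover, consider additive games with $\sum_{i\in A}d_i\le1$ for every attack $A$. A deterministic polynomial-time algorithm, which is not given $H$, maps such a game to a strategy $q$ and at most $2n+1$ *test sets*, so that:

1. $q$ is optimal for the set system $\{U:|U|\le k\}$;
2. if all test sets are balanced, then $q$ is supported on $\mathcal D_H$ and is $(54\tau/n)$-minimax for $\mathcal D_H$.

Every normalized additive game satisfies the condition on the $d_i$.

**Theorem 8** *(Black-box threshold)*. There is a constant $C_0$ with the following property. Let $c\le\sqrt n$, $Q\ge1$ and $C_0\sqrt{\ln(Qn)/n}\le\varepsilon\le1$. Consider a randomized reduction that makes at most $Q$ calls to a membership oracle and to an $\varepsilon$-solver for additive games with $c$ resources. For some $\mathcal D_H$ and some such solver, it fails to solve the $\frac13$-DOP for the objective $|D|$ with probability at least $9/10$.

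For constant $c$, Theorem 6(c) is therefore optimal in $n$ up to a factor $O(\sqrt{\log n})$. The same holds for Theorem 6(a) with $c=1$ and $\ell=n$. In that case costs only shift the payoff and change the numbers $b_i$, which Lemma 4 leaves unrestricted.

### 5.2 A Computational Separation

At a somewhat larger error, the equivalence fails for all algorithms.

**Theorem 9** *(Easy equilibrium and hard oracle)*. For every $0<\gamma<1/3$ there is a class of subset-closed set systems, indexed by circuits with at most one satisfying assignment, such that:

1. membership can be tested in polynomial time;
2. additive games with $c\le\sqrt n$ have a deterministic polynomial-time $n^{-1/3+\gamma}$-solver;
3. the $\frac13$-DOP for the objective $|D|$ has no randomized polynomial-time algorithm, unless NP = RP.

### 5.3 Relative Error

Here we use the single-resource model of [2] with nonnegative payoffs. The attacker picks exactly one target $i$, and the defender receives $a_i+d_ix_i(D)$, where $a_i\ge0$ and $d_i>0$. No normalization is imposed. A *relative $\varepsilon$-solver* returns a defender strategy that guarantees $1-\varepsilon$ times the value.

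**Theorem 10** *(Optimal approximation ratio)*. Let $0<\varepsilon\le1/2$, and consider maximizing $w(D)$ over $\mathcal D$ for $w\ge0$.

**(a)** A relative $\varepsilon$-solver gives a randomized polynomial-time $O(1+\varepsilon n)$-approximation. For $0<\alpha\le1$ and $\varepsilon\le\kappa\alpha^2/n$, with $\kappa$ a small absolute constant, the ratio is $1+\alpha$.

**(b)** Let $\varepsilon n\ge48$. For every randomized black-box reduction with at most $Q$ solver and membership calls, there are a set system and a relative $\varepsilon$-solver on which its ratio is at least
$$\frac{\varepsilon n}{4\lceil\log_2(20(Q+1)n)\rceil}$$
with probability at least $9/10$.

Thus the threshold for relative error is about $1/n$, whereas for additive error it is about $1/\sqrt n$.

## 6 Non-zero-sum Games and Consequences

### 6.1 Strong Stackelberg Equilibrium

Let the defender and the attacker have payoffs $u_d,u_a\in[0,1]$, each of the form in Section 2.1. A pair $(q,A)$ is an *$\varepsilon$-SSE* if $A$ is an $\varepsilon$-best response to $q$, and $u_d(A,q)$ is at least the defender's exact strong Stackelberg payoff minus $\varepsilon$.

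**Theorem 11** *(Approximate SSE and DOP)*. For constant $c$, an algorithm for the $\eta$-DOP of degree $c$ gives a $(2\cdot3^c\eta+2\delta)$-SSE, with overhead polynomial in the input length and $1/\delta$. Conversely, an $\varepsilon$-SSE algorithm is a $2\varepsilon$-solver on zero-sum games, so Theorem 6 applies to it.

### 6.2 Applications

An *approximation scheme* is a randomized algorithm that attains any additive error $\delta$ in time polynomial in the input length and $1/\delta$.

**Corollary 1.** For a class of set systems closed under padding, the following are equivalent:

1. for every constant $c$, the DOP of degree $c$ has an approximation scheme;
2. for every constant $c$, the defender's minimax strategy has an approximation scheme;
3. for every constant $c$, the SSE has an approximation scheme.

This follows from Theorems 5, 6(b) and 11. A randomized solver or oracle can be made reliable by repeating it and keeping the best answer.

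The dependence on $\ell$ helps when the defender has few resources. If $k$ air marshals each choose among $M$ schedules, then $|\mathcal D|\le M^k$. Error of order $\eta^3/\sqrt{k\log M}$ then suffices in Theorem 6(a) and (b), however many flights can be attacked together.

## 7 Conclusions and Future Work

We proved an approximate equivalence between equilibrium computation and the defender oracle. For additive games we located its black-box error thresholds. Three questions remain open.

- **Non-additive lower bounds.** Our lower bounds concern additive games. We do not know whether a solver for non-additive games with a constant number $c\ge2$ of resources may have error much larger than $n^{-1/2}$.
- **The dependence on $\eta$.** We have not shown that the powers of $\eta$ in Theorem 6 are optimal.
- **The computational threshold.** Theorem 9 leaves a gap between $n^{-1/2}$ and $n^{-1/3}$, which comes from the block length in Theorem 3.

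# Appendix

## A Lemmas in Sections 2 and 3

### A.1 Proof of Lemma 1

Shift $u$ into $[0,1]$. For fixed $A$, Möbius inversion gives $u(A,D)=\sum_{V\subseteq A}\beta_Vx_V(D)$ with $|\beta_V|\le2^{|V|}$. Hence $\|\beta\|_1\le3^c$. Averaging over $A$ preserves this bound, which proves the first claim.

For the converse, scale so that $\|w\|_1=1$, and put $p_A=|w_A|$. Let
$$\beta_V=\frac{w_V}{\Pr_{A\sim p}[V\subseteq A]}$$
if $w_V\ne0$, and $\beta_V=0$ otherwise. The denominator is at least $|w_V|$, so $|\beta_V|\le1$. Set $L=0$ and
$$B(U)=\tfrac12+2^{-c-1}\sum_{V\subseteq U}\beta_V\in[0,1].$$
Then $\mathbb E_{A\sim p}u(A,D)=\frac12+2^{-c-1}F_w(D)$. ∎

### A.2 Proof of Lemma 2

The function $\varphi$ is a minimum of linear functions of $(q,o)$. It is therefore jointly concave, and so $v$ is concave.

Since $\Pi$ consists of probability vectors, $v$ is nondecreasing and $v(o+r\mathbf1)=v(o)+r$. These two facts give the Lipschitz bound.

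Taking $\pi=p$ gives (1), and hence $G\le\mathrm{OPT}$. Let $D^*$ attain $\mathrm{OPT}$ and put $o^*=\mathbf1-f(D^*)$. Then $\varphi(D^*,o^*)=1$, so $G(o^*)\ge1-p\cdot o^*=\mathrm{OPT}$. ∎

### A.3 Proof of Lemma 3

**Smoothing.** Let $z\in[0,1]^K$ have independent coordinates with density $\rho(r)=30r^2(1-r)^2$. Define
$$s_j=-\frac{\rho'(z_j)}{\rho(z_j)}=\frac{2(2z_j-1)}{z_j(1-z_j)}.$$
Direct integration gives $\mathbb Es_j=0$ and $\mathbb Es_j^2=40$. By independence and Cauchy–Schwarz,
$$\mathbb E|s\cdot y|\le7\|y\|_2\quad\text{for every fixed }y.\tag{2}$$

For a locally bounded measurable function $g$, write $g_\sigma(o)=\mathbb Eg(o+\sigma z)$. The density $\rho$, extended by zero, is continuously differentiable. Differentiating it under the integral gives
$$\nabla g_\sigma(o)=\sigma^{-1}\,\mathbb E[g(o+\sigma z)\,s].\tag{3}$$

**Finite precision.** Let $\tilde z$ be $z$ rounded down to $b$ bits, and let $\tilde s=\mathbb E[s\mid\tilde z]$. Each $\tilde z_j$ can be sampled exactly, as the median of five uniform $b$-bit numbers. On a rounding interval $[r,r']$ we have
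$$\tilde s_j=\frac{\rho(r)-\rho(r')}{\int_r^{r'}\rho},$$
a rational number with $O(b)$ bits. Also $\mathbb E\tilde s_j^2\le40$. If a random variable $Y$ depends on $z$ only through $\tilde z$, then $\mathbb E[Y\tilde s]=\mathbb E[Ys]$.

**The algorithm.** Put $\sigma=\eta/20$, and choose $b=O(\log(2K/\eta))$ so that
$$\varepsilon':=\varepsilon+2^{1-b}\le\frac{\sigma^2}{8\sqrt K}.$$
Let $T=\lceil54K/\sigma^2\rceil^2$, $\delta=\sigma/(27\sqrt T)$ and $o_1=0$. For $t=1,\dots,T$:

1. Draw a fresh $\tilde z$, and obtain $q_t$ at the offset $o_t+\sigma\tilde z$.
2. Let $Y_t$ be $\varphi(q_t,o_t+\sigma\tilde z)$, rounded down to a multiple of $2^{-b}$.
3. Put $g_t=Y_t\tilde s/\sigma-p$, and let $o_{t+1}$ be the projection of $o_t+\delta g_t$ onto $[0,1]^K$.

Return the set with the largest $p\cdot f(D)$ in the supports of the $q_t$. All numbers have polynomial length.

**Analysis.** We have $0\le Y_t\le3$, and Lemma 2 gives $|Y_t-v(o_t+\sigma z)|\le\varepsilon'$. Condition on the first $t-1$ steps. By (2), (3) and the concavity of $G_\sigma$,
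$$\begin{aligned}\mathbb E[g_t\cdot(o^*-o_t)]&\ge\nabla G_\sigma(o_t)\cdot(o^*-o_t)-7\varepsilon'\sqrt K/\sigma\\&\ge G_\sigma(o^*)-G_\sigma(o_t)-7\varepsilon'\sqrt K/\sigma.\end{aligned}$$
Since $v$ is nondecreasing and $\mathbb Ez_j=1/2$, we have $G_\sigma(o^*)\ge\mathrm{OPT}-\sigma/2$.

Projection does not increase the distance to $o^*$. Expanding $\|o_t+\delta g_t-o^*\|_2^2$ and summing over $t$ gives
$$\sum_tg_t\cdot(o^*-o_t)\le\frac K{2\delta}+\frac\delta2\sum_t\|g_t\|_2^2.$$
Here $\mathbb E\|g_t\|_2^2\le720K/\sigma^2+2\le27^2K/\sigma^2$. The expectation of the right side is therefore at most $27K\sqrt T/\sigma\le T\sigma/2$.

Finally, (1) and $\tilde z\le z$ give $p\cdot f(q_t)\ge G(o_t+\sigma z)-\varepsilon'$. Combining these bounds,
$$\frac1T\sum_t\mathbb E[p\cdot f(q_t)]\ge\mathrm{OPT}-\sigma-\varepsilon'-\frac{7\varepsilon'\sqrt K}\sigma\ge\mathrm{OPT}-\frac\eta{10}.$$
The error of the returned set is nonnegative and has expectation at most $\eta/10$. Markov's inequality completes the proof. ∎

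## B Theorems in Section 4

### B.1 Proof of Theorem 6

Put $K=\lceil8(\ell+3)/\eta^2\rceil$. We use the following consequence of Hoeffding's inequality and a union bound.

**Sampling bound.** For each $D\in\mathcal D$, consider a weighted average of independent $[0,1]$ variables whose squared weights sum to at most $1/K$. All these averages are within $\eta/4$ of their means, except with probability at most $2|\mathcal D|e^{-K\eta^2/8}<1/10$.

**Part (a).** Shift $u$ into $[0,1]$. Draw $K$ attacks from the given distribution. Let $A_1,\dots,A_{K'}$ be the distinct ones, and let $p$ be their empirical distribution. Put $f_j(D)=u(A_j,D)$, and let $\Pi$ be the whole simplex.

Given $o\in[0,2]^{K'}$, assign cost $o_j$ to $A_j$ and cost 3 to every other attack. Any other attack gives the defender at least 3, while each $A_j$ gives her at most 3. Thus the worst-case payoff of any $q$ is exactly $\varphi(q,o)$.

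For small enough $\kappa$, Lemma 3 applies with accuracy $\eta/2$. Together with the sampling bound, it gives total error at most $\eta/4+\eta/2+\eta/4$, with probability at least $4/5$.

**Part (b).** Scale so that $\|w\|_1=1$, and let $\alpha$ be the sum of the positive weights. Let $\nu_+$ and $\nu_-$ be the distributions proportional to $|w_V|$ on the sets with positive and negative weight. If a class is empty, use the point mass on $\emptyset$. Up to an additive constant, $F_w$ equals
$$g=\alpha g_++(1-\alpha)g_-,\qquad g_+=\mathbb E_{\nu_+}x_V,\quad g_-=\mathbb E_{\nu_-}(1-x_V).$$

Fix an integer $t\ge1$ and disjoint index sets $J_+,J_-$ of size $K$. For each $j\in J_\pm$, draw $V_{j1},\dots,V_{jt}$ independently from $\nu_\pm$. Define
$$f_j=\frac1t\sum_rx_{V_{jr}}\quad(j\in J_+),\qquad f_j=\frac1t\sum_r(1-x_{V_{jr}})\quad(j\in J_-).$$
Let $\Pi$ consist of the probability vectors with mass $\alpha$ on $J_+$. Let $p$ equal $\alpha/K$ on $J_+$ and $(1-\alpha)/K$ on $J_-$. By the sampling bound, $|p\cdot f-g|\le\eta/4$ on all of $\mathcal D$ with probability at least $9/10$.

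We now realize this offset game without costs. Add a dummy target $e_j$ for each index $j$. It is never protected if $j\in J_+$ and always protected if $j\in J_-$. Given $o\in[0,2]^{2K}$ and a set $W$ of targets, define the utilities as follows.

- If there is exactly one $j\in J_+$ with $e_j\in W$, put
$$L(W)=\frac\alpha3\Bigl(o_j+\frac1t\,\#\{r:V_{jr}\cap W=\emptyset\}\Bigr).$$
Otherwise put $L(W)=\alpha$.
- If there is exactly one $j\in J_-$ with $e_j\in W$, put
$$B(W)=\frac{1-\alpha}3\Bigl(o_j+\frac1t\,\#\{r:V_{jr}\not\subseteq W\}\Bigr).$$
Otherwise put $B(W)=1-\alpha$.

All payoffs lie in $[0,1]$.

Fix an attack $A$. The dummy targets in $A\setminus D$ and in $A\cap D$ do not depend on the defender's choice. If $V\subseteq D$, then $V\cap(A\setminus D)=\emptyset$. If $V\not\subseteq D$, then $V\not\subseteq A\cap D$. Hence there are $j\in J_+$ and $j'\in J_-$, depending only on $A$, such that for all $D$,
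$$u(A,D)\ge\frac\alpha3\bigl(f_j(D)+o_j\bigr)+\frac{1-\alpha}3\bigl(f_{j'}(D)+o_{j'}\bigr).$$
In the two "otherwise" cases any index will do, because $f_j+o_j\le3$.

For every pair $(j,j')$, equality holds for the attack consisting of $e_j$, $e_{j'}$ and the targets in all the sets $V_{jr}$ and $V_{j'r}$. This attack has size at most $2ct+2$. With that many resources, therefore,
$$\min_Au(A,q)=\varphi(q,o)/3\quad\text{for every }q.$$
So the solver supplies the answers required in Lemma 3, with error $3\varepsilon$. Taking $t=1$ and accuracy $\eta/2$ proves the first statement, as in part (a).

For the second statement, take $t=\lceil8\eta^{-2}\ln(20K)\rceil$ and call the solver once, at $o=0$. Let $D^*$ maximize $g$. By Hoeffding's inequality, with probability at least $9/10$,
$$f_j(D^*)\ge g_\pm(D^*)-\eta/4\quad\text{for all }j\in J_\pm.$$
Then $v(0)\ge g(D^*)-\eta/4$. By (1) and the sampling bound, the answer $q$ satisfies
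$$g(q)\ge g(D^*)-\eta/2-3\varepsilon\ge g(D^*)-\eta.$$
Return the best set in its support.

**Part (c).** By a negligible perturbation and scaling, assume that $w>0$ and $\sum_iw_i=1$. Let $\Pi$ consist of the probability vectors in $\mathbb R^n$ with entries at most $1/c$. Put
$$p_i=\frac{w_i}c+\frac{(c-1)(1-w_i)}{c(n-1)},\qquad f_i=\frac{w_i}{cp_i}\,x_i.$$
Then $p\in\Pi$, $f_i\in[0,1]$ and $p\cdot f(D)=w(D)/c$.

For $o\in[0,2]^n$, use the additive game
$$u(A,D)=\frac1{3c}\sum_{i\in A}\bigl(f_i(D)+o_i-3\bigr)\in[-1,0].$$
Every term is nonpositive, so some best attack has exactly $c$ targets. The vertices of $\Pi$ are the uniform distributions on sets of size $c$. Thus $\min_Au(A,q)=\varphi(q,o)/3-1$. Apply Lemma 3 in dimension $n$ with accuracy $\eta/c$. ∎

### B.2 Proof of Theorem 7

Use the same constructions without sampling.

- In (a), take every attack as a coordinate, with $p$ the given distribution.
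- In (b), take $t=1$ and one index for each nonzero weight, with $p_j=|w_{V_j}|$. Add an index of weight zero if a sign class is empty.
- In (c), make the perturbation so small that every optimum for the perturbed weights is an optimum for the original ones.

The solver now evaluates $G$ exactly on $[0,1]^K$, where $K$ is the number of coordinates. On this cube $-1\le G\le1$. We therefore have a membership oracle for
$$\{(o,r):\ o\in[0,1]^K,\ -2\le r\le G(o)\}.$$
This convex body is bounded and contains the ball of radius $1/2$ around $(\frac12\mathbf1,-\frac32)$. By Theorem 2(i) and the Lipschitz bound, we can find $o\in[0,1]^K$ with $G(o)\ge\mathrm{OPT}-\delta$ in time polynomial in $\log(1/\delta)$.

The numbers $p\cdot f(D)$ have a common denominator of polynomial length. Choose $\delta$ below its reciprocal. By (1), the solver's answer at $o$ then contains an optimal set. ∎

## C Results in Section 5

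### C.1 Proof of Lemma 4

Since $n\ge100$, we have $k\ge n/9\ge\tau$. A balanced set $U$ satisfies $|U\setminus H|\le(|U|+\tau)/2$, so it belongs to $\mathcal D_H$ if $|U|\le k$. A balanced subset of $H$ has size at most $\tau\le k$. This proves the first claim.

**The algorithm.** In terms of her marginal probabilities $x$, the defender minimizes
$$\operatorname{dam}(x)=\max_{|A|\le c}\sum_{i\in A}(b_i-d_ix_i)=\min_{\lambda\ge0}\Bigl(c\lambda+\sum_i(b_i-d_ix_i-\lambda)_+\Bigr).$$
Minimize this over $P_0=\{x\in[0,1]^n:\|x\|_1\le k\}$ by linear programming. Write an optimum as a mixture $q$ of at most $n+1$ sets of size at most $k$. This gives property 1.

For real $\lambda$, define
$$y^\lambda_i=\min\{1,\ (b_i-\lambda)_+/d_i\}.$$
As $\lambda$ grows, $\|y^\lambda\|_1$ decreases continuously and piecewise linearly from $n$ to 0. Compute $\lambda_0$ with $\|y^{\lambda_0}\|_1=k+5\tau$.

The test sets are the members of the support of $q$, together with the at most $n$ nonempty level sets $\{i:y_i^{\lambda_0}>r\}$ for $0\le r<1$.

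**Property 2.** Suppose that all test sets are balanced. By the first claim, $q$ is supported on $\mathcal D_H$. Integrating the balance condition over the level sets gives
$$y^{\lambda_0}([n]\setminus H)\ge\frac{(k+5\tau)-\tau}2=\frac k2+2\tau.\tag{4}$$

Let $x^*$ be optimal for $\mathcal D_H$. Every member of $\mathcal D_H$ has at most $(k+\tau)/2$ targets outside $H$, so $x^*([n]\setminus H)\le(k+\tau)/2$.

Let $\lambda$ be the larger of 0 and the $c$-th largest of the numbers $b_i-d_ix_i^*$. This value attains the minimum in the formula for $\operatorname{dam}(x^*)$. The set $J=\{i:b_i-d_ix_i^*>\lambda\}$ has fewer than $c$ elements. For $i\notin J$,
$$y_i^\lambda\le x_i^*\qquad\text{and}\qquad b_i-d_iy_i^\lambda\le\lambda.\tag{5}$$
It follows that
$$y^\lambda([n]\setminus H)\le\frac{k+\tau}2+c<\frac k2+2\tau.$$
By (4) and monotonicity, $\lambda>\lambda_0$. Hence $\|y^\lambda\|_1\le k+5\tau$.

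Let $x'$ agree with $x^*$ on $J$ and with $y^\lambda$ elsewhere. By (5), $\operatorname{dam}(x')\le\operatorname{dam}(x^*)$. Also $\|x'\|_1\le k+6\tau$, so $\frac k{k+6\tau}x'\in P_0$.

This scaling lowers each coordinate by at most $6\tau/k$. Since $\sum_{i\in A}d_i\le1$, it raises the damage by at most $6\tau/k\le54\tau/n$. The strategy $q$ is optimal over $P_0$, so it does at least as well. ∎

### C.2 Proof of Theorem 8

Take $\tau=\lceil\sqrt{2n\ln(100Qn)}\rceil$. For large enough $C_0$ we have $c\le\tau\le\varepsilon n/100$.

For each $H$, define a solver that returns the strategy of Lemma 4 when all test sets are balanced, and an exact minimax strategy otherwise. It is an $\varepsilon$-solver for $\mathcal D_H$.

Consider the *ideal run* of the reduction, cut off after $Q$ calls. In this run every game receives the strategy of Lemma 4, and a membership query $U$ is accepted exactly when $|U|\le k$. The run does not depend on $H$. Collect its test sets, its membership queries, its output and the set $[n]$. There are at most $5Qn$ of these sets.

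Choose $H$ uniformly at random, independently of the reduction's coins. By Hoeffding's inequality, all collected sets are balanced except with probability at most
$$10Qn\,e^{-\tau^2/(2n)}\le1/10.$$
When they are balanced, the real run coincides with the ideal run, by induction on the calls. Its output is then infeasible or has size at most $n/8$. On the other hand,
$$|H|\ge(n-\tau)/2>n/8+n/3,$$
so the reduction fails. By averaging, some fixed $H$ makes it fail with probability at least $9/10$. ∎

### C.3 Proof of Theorem 9

**The set systems.** Let $\Gamma$ be a circuit with at most one satisfying assignment. Let $m$ be the larger of its size and a large constant depending on $\gamma$. Pad assignments with zeros to length $m$.

Apply Theorem 3 with $\xi=m^{-a}$, where $a>3/\gamma$ is a fixed integer. The block length $n$ satisfies $m\le n\le\xi^{-3-2\gamma}$. Hence $\xi\le n^{-1/3+\gamma/2}$. For $\tau=\lceil2n^{2/3+\gamma/2}\rceil$ we get
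$$\max\{2\xi n,\sqrt n\}\le\tau\le n/100,\qquad54\tau/n\le n^{-1/3+\gamma}.$$

If $\Gamma$ is unsatisfiable, its set system is $\{U:|U|\le k\}$. Otherwise, let $h\in\{\pm1\}^n$ encode the satisfying assignment, let $H=\{i:h_i=1\}$, and use $\mathcal D_H$.

**Unbalanced sets reveal the assignment.** To *examine* a set $U$, list decode the four words $\pm\mathbf1$ and $\pm(2\cdot\mathbf1_U-\mathbf1)$, and test each resulting assignment on $\Gamma$. If $\Gamma$ is satisfiable and $U$ is unbalanced, then
$$|h\cdot(2\cdot\mathbf1_U-\mathbf1)|+|h\cdot\mathbf1|\ge2|h\cdot\mathbf1_U|>2\tau.$$
One of the four words therefore has inner product greater than $2\xi n$ with $h$, and the examination finds the assignment.

**Membership.** Examine $U$. If the assignment is found, test membership in $\mathcal D_H$ directly. Otherwise accept exactly when $|U|\le k$. This is correct by Lemma 4.

**The solver.** Run the algorithm of Lemma 4 and examine its test sets. If no assignment is found, return $q$. In this case either $\Gamma$ is unsatisfiable and $q$ is optimal, or all test sets are balanced and $q$ has error at most $54\tau/n$.

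If the assignment is found, then $H$ is known. The system $\mathcal D_H$ is the union of $2^H$ and the independent sets of a laminar matroid. Linear optimization over it therefore takes polynomial time, and Theorem 2(ii) solves the game exactly.

**Hardness.** Suppose that $\Gamma$ is satisfiable, and examine $[n]$. If this does not reveal the assignment, then $|H|\ge(n-\tau)/2$. A solution of the $\frac13$-DOP is then a member of $\mathcal D_H$ of size greater than $k$. It is unbalanced by Lemma 4, so examining it reveals the assignment. Theorem 4 completes the proof. ∎

### C.4 Proof of Theorem 10(a)

For each target $i$, call the solver with $a_i=0$ and all other parameters equal to 1. Its answer contains a set that protects $i$ if one exists. Discard the targets that cannot be protected or have weight zero.

Let $I$ be a set of $K$ remaining targets, and let $0<\sigma\le1$. We show that if $\varepsilon\le\sigma^2/(800K)$, then $w(D\cap I)$ can be maximized within a factor $1+O(\sigma)$. Restrict vectors to $I$ and scale so that $w(I)=1$.

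**The value function.** For $y\in\mathbb R^I_{>0}$, define
$$\begin{aligned}N(y)&=\min\Bigl\{\sum_D\lambda_D:\ \lambda\ge0,\ \sum_D\lambda_D\mathbf1_{D\cap I}\ge y\Bigr\}\\&=\max\{r\cdot y:\ r\ge0,\ r(D\cap I)\le1\text{ for all }D\in\mathcal D\}.\end{aligned}$$
The two expressions agree by linear programming duality. Also $\|y\|_\infty\le N(y)\le\|y\|_1$.

Consider the game with $a_i=0$ and $d_i=1/y_i$ on $I$, and with $a_j=d_j=\max_{i\in I}1/y_i$ elsewhere. Its value is $1/N(y)$. The solver therefore evaluates
$$\psi(\theta)=\ln N(e^\theta)$$
within $2\varepsilon$, where the exponential is taken coordinatewise. It also returns marginals $x\ge(1-\varepsilon)y/N(y)$ on $I$.

The function $\psi$ is nondecreasing and 1-Lipschitz in the maximum norm. Thus rounding $e^\theta$ to polynomially many bits has a negligible effect. Almost everywhere, $\partial_i\psi(\theta)=r_ie^{\theta_i}/N(e^\theta)\in[0,1]$ for an optimal dual vector $r$.

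Use the smoothing of A.3, and put
$$\mu_i=\partial_i\psi_\sigma(\theta)=\mathbb E\,\partial_i\psi(\theta+\sigma z).$$
Dual feasibility and $N(e^{\theta+\sigma z})\ge N(e^\theta)$ give
$$\sum_{i\in D\cap I}e^{-\theta_i}\mu_i\le\frac{e^\sigma}{N(e^\theta)}\qquad\text{for all }D\in\mathcal D.\tag{6}$$

**The potential.** Define
$$\Phi(\theta)=\ln(w\cdot e^\theta)+\frac\sigma K\sum_i\theta_i-(1+\sigma)\psi_\sigma(\theta).$$
Since $\psi_\sigma(\theta)\ge\max_i\theta_i$, we have $\Phi\le0$. Also $\Phi(0)\ge-2(\ln K+1)$. The partial derivatives are
$$\partial_i\Phi=\frac{w_ie^{\theta_i}}{w\cdot e^\theta}+\frac\sigma K-(1+\sigma)\mu_i.$$
Applying (3) to $\partial_i\psi$ gives $|\partial_i\mu_i|\le7/\sigma$. The first term of $\Phi$ is convex, so $\partial_i^2\Phi\ge-14/\sigma$.

**Estimating the derivatives.** Let $\hat\psi$ denote the solver's estimate. Including all rounding, its error is at most $\varepsilon'=\sigma^2/(200K)$. Fix one estimate $\hat\psi(\theta)$, and sample
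$$\bigl(\hat\psi(\theta+\sigma\tilde z)-\hat\psi(\theta)\bigr)\tilde s_i/\sigma.$$
By (2) and (3), its mean is within $7\varepsilon'/\sigma$ of $\mu_i$. Its second moment is at most $40(\sigma+2\varepsilon')^2/\sigma^2=O(1)$.

The resulting bias in $\partial_i\Phi$ is less than $\sigma/(8K)$. By Chebyshev's inequality, polynomially many samples estimate every $\partial_i\Phi$ within $\sigma/(4K)$, with any prescribed inverse-polynomial failure probability.

**The ascent.** Start at $\theta=0$. While some estimate is at least $\sigma/(2K)$, increase that coordinate by $\delta=\sigma^2/(56K)$. Each step raises $\Phi$ by at least
$$\frac{\delta\sigma}{4K}-\frac{7\delta^2}\sigma=\frac{\delta\sigma}{8K}.$$
Hence there are $O(K^2\log(2K)/\sigma^3)$ steps.

At termination, $\partial_i\Phi\le\sigma/K$ for all $i$. This means that $w_i\le(1+\sigma)(w\cdot e^\theta)e^{-\theta_i}\mu_i$. By (6), every $D\in\mathcal D$ satisfies
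$$w(D\cap I)\le(1+\sigma)e^\sigma\,\frac{w\cdot e^\theta}{N(e^\theta)}.$$
The solver's answer at $y=e^\theta$ contains a set of weight at least $(1-\varepsilon)\,w\cdot e^\theta/N(e^\theta)$. This proves the ratio $1+O(\sigma)$.

**Conclusion.** For the ratio $1+\alpha$, let $I$ contain all remaining targets and let $\sigma$ be a small multiple of $\alpha$.

For the general bound, take $\sigma=1$. Split the targets into $O(1+\varepsilon n)$ blocks of size at most $\max\{1,\lfloor1/(800\varepsilon)\rfloor\}$. Blocks of size one were solved exactly at the start, and the others can be solved within a constant factor. Some block carries an $\Omega(1/(1+\varepsilon n))$ fraction of the weight of an optimal set. Return the best set found over all blocks. ∎

### C.5 Proof of Theorem 10(b)

Let $k=\lceil\log_2(20(Q+1)n)\rceil$. Put each target in $H$ independently with probability $\varepsilon/2$, and let
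$$\mathcal D=2^H\cup\{U:|U|\le k\}.$$

Given a game, let $q$ be a fixed optimal strategy that uses only sets of size at most $k$, and let $v_0$ be its worst-case payoff. If $v_0=\min_i(a_i+d_i)$, then $q$ is also optimal for $\mathcal D$.

Otherwise put $y_i=(v_0-a_i)_+/d_i$. Then $y_i<1$ for all $i$. Moreover $\|y\|_1=k$, since any slack could be used to raise $v_0$. In particular, $v_0>0$.

Call a set $U$ *typical* if $|U\cap H|\le\varepsilon|U|+k$. A fixed set is atypical with probability at most
$$e^{-\varepsilon|U|-k}\,\mathbb Ee^{|U\cap H|}\le e^{-\varepsilon|U|-k+(e-1)\varepsilon|U|/2}\le e^{-k}.$$

Suppose that all level sets of $y$ are typical. Let the value for $\mathcal D$ be $Rv_0$, where $R\ge1$, and let $x$ be optimal marginals. Since $a_i\ge0$, we have $x\ge Ry$. We also have $x\le\lambda\mathbf1_H+(1-\lambda)x'$ for some $\lambda\in[0,1]$ and some $x'\ge0$ with $\|x'\|_1\le k$. Therefore
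$$\begin{aligned}Rk&\le(1-\lambda)k+\sum_{i\in H}\min\{Ry_i,\lambda\}\\&=(1-\lambda)k+R\int_0^{\lambda/R}|H\cap\{i:y_i>r\}|\,dr\\&\le k+\varepsilon Rk.\end{aligned}$$
Thus $R\le1/(1-\varepsilon)$, and $q$ is a valid answer.

Let the solver return $q$ in these two cases, and an exact solution otherwise. Consider the ideal run, as in C.2, which always receives $q$ and accepts exactly the sets of size at most $k$. Except with probability at most $(Q+1)n2^{-k}\le1/20$, both of the following hold:

- all its level sets are typical;
- no queried or output set of size greater than $k$ lies inside $H$.

The real run then coincides with the ideal run, and a feasible output has size at most $k$.

By the Chernoff bound, $|H|\ge\varepsilon n/4$ except with probability at most $e^{-\varepsilon n/16}\le1/20$. For unit weights, the ratio is therefore at least $\varepsilon n/(4k)$ with probability at least $9/10$. Averaging fixes one $H$. ∎

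## D Proof of Theorem 11

For each attack $A$ and each multiple $r\in[0,1]$ of $\delta$, form a matrix game whose columns are the members of $\mathcal D$. Its rows are $u_d(A,\cdot)-r$ and the functions $u_a(A,\cdot)-u_a(A',\cdot)$ for all attacks $A'$.

By A.1, every mixture of rows is a constant plus a degree-$c$ objective whose coefficients have $\ell_1$-norm at most $2\cdot3^c$. Theorem 1 therefore gives an $\varepsilon_1$-minimax strategy $q$, where $\varepsilon_1=2\cdot3^c\eta+\delta$. Accept $(A,r)$ if every row is at least $-\varepsilon_1$ at $q$. Return the pair $(q,A)$ with the largest accepted $r$.

Take the attack of an exact SSE, and let $r$ be its defender payoff rounded down to the grid. The corresponding matrix game has nonnegative value, so this pair is accepted. The output is therefore an $(\varepsilon_1+\delta)$-SSE.

Conversely, in a zero-sum game the strong Stackelberg payoff equals the value. An $\varepsilon$-SSE $(q,A)$ satisfies
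$$\min_{A'}u_d(A',q)\ge u_d(A,q)-\varepsilon,$$
and the right side is at least the value minus $2\varepsilon$. ∎
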